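# Uniformity or Collapse in Kernel Dependence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which representation minimizes SSL-HSIC, the self-supervised loss $-\mathrm{HSIC}(Z,Y)+\gamma\sqrt{\mathrm{HSIC}(Z,Z)}$ of Li et al. The first term favors representations spread uniformly over the sphere and the second favors collapse, so one expects $\gamma$ to interpolate between the two. We prove that it does not. Below an explicit threshold $\gamma_*$ the optimum is exactly aligned and uniform, and above it the optimum is constant. This holds for Gaussian kernels of every bandwidth in every dimension $d\ge2$, and for inverse multiquadric kernels of every scale when $d=3$ or $d\ge28$. Behind the Gaussian case is a stronger fact: among all distributions on the sphere, the uniform one minimizes the fraction of variance explained by centered kernel PCA, for every number of components. The dichotomy depends on the kernel. For a sum of two Gaussians in high dimension, there is a third phase in which optimal representations lie near a cone.

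## 1 Introduction

A basic way to understand a self-supervised loss is to find its minimizers. Contrastive losses favor *alignment*, meaning that views of an image share a representation, and *uniformity* of the representations on the unit sphere [2]. Li et al. [1] proposed a loss built from the Hilbert-Schmidt Independence Criterion (HSIC) [3]:

$$\mathcal L=-\mathrm{HSIC}(Z,Y)+\gamma\sqrt{\mathrm{HSIC}(Z,Z)}.\tag{1}$$

Here $Z\in\mathbb S^{d-1}$ is the representation of a random view, $Y$ is the identity of the image, and $\gamma\ge0$. They relate the first term to alignment and uniformity, and argue that the loss excludes trivial solutions.

The second term, however, is minimized by a trivial solution. It is also nonconvex in the law of $Z$, so symmetry alone does not identify the optimum. It is natural to ask what this term does to the optimal representation as $\gamma$ grows. For the kernels of [1], we find that it does nothing until a critical value, and then causes complete collapse.

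Our contributions are these:

- We prove a sharp lower bound on $\mathrm{HSIC}(Z,Z)$ in terms of the kernel variance of $Z$. It gives the collapse threshold and the minimizers of (1) on both sides, for all kernel types and output dimensions tested in [1].
- For a class that includes all Gaussian kernels, we show that the uniform distribution has the flattest centered kernel spectrum, in the sense of majorization.
- We solve the high-dimensional problem for general power-series kernels, and exhibit a kernel for which the dichotomy fails.

## 2 Background

### 2.1 Alignment and uniformity

Wang and Isola [2] split the limiting InfoNCE loss into two terms, minimized by aligned and by uniform encoders respectively. Zheng et al. [4] regularize with the maximum mean discrepancy (MMD) to the uniform distribution, and compare their objective with the term $\mathrm{HSIC}(Z,Y)$. Nicollier et al. [5] study further regularizers of this kind. In these losses the regularizer is itself minimized by the uniform distribution, which is not the case in (1).

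The closest result to our spectral theorem is due to Bach [6, Proposition 4]. On a symmetric set, the uniform distribution maximizes the von Neumann entropy of the *uncentered* covariance operator. That operator is linear in the distribution and has constant trace. HSIC and kernel PCA use the centered operator, which has neither property, and Section 4 shows that the corresponding majorization can fail for it.

Edelmann et al. [7] bound the distance variance, a special case of $\mathrm{HSIC}(Z,Z)$, from above by the squared Gini mean difference. We need a bound in the opposite direction. Bilyk et al. [8] study when the uniform measure minimizes an energy with three or more inputs. The four-input energy $\mathrm{HSIC}(Z,Z)$ is instead minimized by point masses.

### 2.2 HSIC on the sphere

Let $d\ge2$, let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$, and let $k(z,z')=k(z^\top z')$ be a continuous, nonconstant, positive definite kernel with $k(1)=1$. The linear, Gaussian and inverse multiquadric (IMQ) kernels of [1] are

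$$k(t)=t,\qquad k(t)=e^{\beta(t-1)},\qquad k(t)=\frac{c}{\sqrt{c^2+2-2t}},\qquad \beta,c>0.$$

By Schoenberg's theorem [9], $k=\sum_{\ell\ge0}b_\ell P_\ell$ with $b_\ell\ge0$, where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. Let $\mathcal H_\ell\subset L^2(\sigma)$ be the space of spherical harmonics of degree $\ell$, and $n_\ell$ its dimension; see [10] for the standard facts we use about these spaces.

The unit vectors $\psi_\ell(z)=\sqrt{n_\ell}\,P_\ell(z^\top\cdot)\in\mathcal H_\ell$ satisfy $\langle\psi_\ell(z),\psi_\ell(z')\rangle=P_\ell(z^\top z')$. We identify $\psi_1(z)$ with $z$. The constant $b_0$ disappears on centering, so we use the feature map $\phi=(\sqrt{b_\ell}\,\psi_\ell)_{\ell\ge1}$.

For independent $Z,Z'\sim\mu$, let $C_\mu$ be the centered covariance operator of $\phi(Z)$, and put

$$T(\mu)=\operatorname{Tr}C_\mu=1-\mathbb E\,k(Z,Z'),\qquad S(\mu)=\|C_\mu\|_{HS}=\sqrt{\mathrm{HSIC}(Z,Z)}.\tag{2}$$

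The operator $C_\sigma$ acts on $\mathcal H_\ell$ as the scalar $\lambda_\ell=b_\ell/n_\ell$. Also, $T(\sigma)-T(\mu)=\mathrm{MMD}^2(\mu,\sigma)$.

With the label scaling of [1], $\mathrm{HSIC}(Z,Y)=\mathbb E_{\rm pos}\,k-\mathbb E\,k(Z,Z')$, where the first expectation is over two views of one image [1, Theorem A.1]. In terms of the alignment error $\mathcal A=1-\mathbb E_{\rm pos}\,k\ge0$, the loss is therefore

$$\mathcal L=\mathcal A-T(\mu)+\gamma S(\mu).\tag{3}$$

This expression also makes sense for a continuous population of images.

## 3 Minimizers of SSL-HSIC

Our main result is that every distribution $\mu$ on $\mathbb S^{d-1}$ satisfies

$$S(\mu)\ge\frac{T(\mu)}{\gamma_*},\qquad \gamma_*=\frac{T(\sigma)}{S(\sigma)}=\frac{1-\mathbb E_{\sigma\otimes\sigma}\,k}{\sqrt{\operatorname{Var}_{\sigma\otimes\sigma}k}}.\tag{4}$$

We prove this for the linear kernel and all Gaussian kernels when $d\ge2$, and for all IMQ kernels when $d=3$ or $d\ge28$ (Corollary A.3 and Theorem B.3). Equality holds at $\sigma$ and at every point mass.

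Let $\mathcal L_\sigma=-(1-\gamma/\gamma_*)T(\sigma)$ be the loss of an aligned and uniform representation. Substituting (4) into (3) shows that, for any encoder and any augmentations,

$$\mathcal L-\mathcal L_\sigma\ \ge\ \mathcal A+\Big(1-\frac{\gamma}{\gamma_*}\Big)\mathrm{MMD}^2(\mu,\sigma),\tag{5}$$

or equivalently

$$\mathcal L\ \ge\ \mathcal A+\Big(\frac{\gamma}{\gamma_*}-1\Big)T(\mu).\tag{6}$$

For Gaussian and IMQ kernels, the MMD vanishes only at $\mu=\sigma$, and $T$ vanishes only at point masses. Minimizing over all joint laws of image and representation thus gives three cases:

- **For $\gamma<\gamma_*$**, the minimizers are exactly the aligned and uniform representations.
- **For $\gamma>\gamma_*$**, the minimizers are exactly the constant representations.
- **For $\gamma=\gamma_*$**, both are minimizers.

For the linear kernel, $\gamma_*=\sqrt d$. For the other two, Taylor expansion at $t=0$ gives $\gamma_*\sim\sqrt d\,(1-k(0))/k'(0)$ as $d\to\infty$. This is $\sqrt d\,(e^\beta-1)/\beta$ for the Gaussian kernel, and about $2.2\sqrt d$ for the IMQ kernel with $c=1$.

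### 3.1 Connection to kernel PCA

Inequality (4) says that $\sigma$ maximizes the effective rank $T^2/S^2$ of $C_\mu$. For many kernels we can compare the whole spectrum. Write $\Lambda_n(C)$ for the sum of the $n$ largest eigenvalues of $C$, and $B_L=\sum_{\ell>L}b_\ell$. Suppose that

$$\lambda_1\ge\lambda_2\ge\cdots\qquad\text{and}\qquad B_{i+j}B_0\le B_iB_j\quad\text{for all }i,j\ge0.\tag{7}$$

The second condition is the "new better than used" property of reliability theory [11]. Every Gaussian kernel satisfies (7). Theorem A.2 shows that, whenever $T(\mu)>0$,

$$\frac{\Lambda_n(C_\mu)}{\operatorname{Tr}C_\mu}\ \ge\ \frac{\Lambda_n(C_\sigma)}{\operatorname{Tr}C_\sigma}\qquad\text{for every }n.\tag{8}$$

In other words, the uniform distribution is the hardest one for kernel PCA to compress.

The proof approximates $\phi(z)$ by a polynomial of degree $L$. There is a contraction $J_z$, linear in $z$, that maps $\psi_j(z)$ to $\psi_{j+1}(z)$. Applying it $\ell-j$ times to the mean of $\psi_j(Z)$ predicts $\psi_\ell(Z)$ with error at most the variance of $\psi_j(Z)$. On the circle, this is the familiar shift from the prediction theory of stationary sequences. Condition (7) lets us match the degrees $\ell$ and $j$ with exactly the right weights.

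### 3.2 The inverse multiquadric kernel

In dimension three the IMQ coefficients are geometric, and (7) holds. In high dimension their tails are too heavy for this argument. Appendix B instead averages $C_\mu$ over the orthogonal maps that fix $\mathbb EZ$. After averaging, a sharper regression bound is available, which gains a factor of about $\sqrt\ell$ at degree $\ell\ll d$. This compensates for the factor $\ell^{-1/2}$ in the IMQ coefficients.

### 3.3 Finite datasets and mini-batches

An aligned representation of $N$ equally likely images cannot be exactly uniform. Suppose that the encoder can send all views of each image to any prescribed point. For $\gamma<\gamma_*$, every minimizer then satisfies (Theorem C.1)

$$\mathcal A+\Big(1-\frac\gamma{\gamma_*}\Big)\mathrm{MMD}^2(\mu,\sigma)\le\frac{1+\gamma\gamma_*/2}{N}.\tag{9}$$

Collapse needs no such assumption, and it also applies batch by batch. Let $\hat\mu$ be the empirical law of a batch. With exact kernels, the estimator of $\mathrm{HSIC}(Z,Y)$ in [1] is at most $T(\hat\mu)$, and that of $\mathrm{HSIC}(Z,Z)$ is at least $S(\hat\mu)^2$. For $\gamma>\gamma_*$, every nonconstant batch therefore has positive loss, while a constant batch has loss zero.

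## 4 Ablation Studies

We now vary the ingredients of the loss to see which ones the dichotomy needs. These comparisons are analytical.

**Regularization weight.** For every kernel in Section 2.2, inequality (5) holds with $1-\gamma/\sqrt d$ as the coefficient of the MMD (Theorem C.2). This elementary bound already places the setting of [1], $\gamma=3$ and $d=256$, in the uniform phase. It does not locate the transition: for Gaussian kernels in high dimension it falls short by the factor $(e^\beta-1)/\beta$.

**Square root.** Without the square root, the loss is $\mathcal A-T+\gamma S^2$. Since $S\le T$, any aligned representation with $0<T<1/\gamma$ has negative loss. Complete collapse is then never optimal, so it is caused by the square root.

**Kernel type.** Let $k$ be a power series with nonnegative coefficients, and put $\gamma=\eta\sqrt d$. Theorem C.3 shows that, as $d\to\infty$, the cosine similarity between different images at the optimum concentrates near a minimizer of

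$$F(a)=\eta(1-a)k'(a)-\big(1-k(a)\big),\qquad 0\le a\le1.\tag{10}$$

Uniformity corresponds to $a=0$ and collapse to $a=1$. Take $k(t)=\frac12\big(e^{t-1}+e^{20(t-1)}\big)$ and $\eta=4.5$. Then

$$F(0)>0.011,\qquad F(1/2)<-0.013,\qquad F(1)=0.$$

For large $d$, the optimum is neither uniform nor collapsed, and concentrates at an intermediate angle from an axis. Hence (4) and (8) fail for this kernel, although they hold for each of its two summands.

## 5 Conclusions

For Gaussian and IMQ kernels, the regularizer in SSL-HSIC selects between uniformity and collapse at an explicit threshold. For Gaussian kernels, this reflects an extremal property of the entire centered spectrum.

Two questions about the IMQ kernel remain open. We have not proved (4) for $d=2$ or $4\le d\le27$, and we have proved (8) only for $d=3$. Our results concern global minimizers for a fixed kernel, and do not address training dynamics or target networks.

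## Broader impact

This work is theoretical. The threshold $\gamma_*$ is given by one-dimensional integrals, so it can be checked before training. It gives no guarantee about the fairness or downstream quality of a representation.

# Appendices

## A Spectrum of the centered covariance operator

From now on, sums over $\ell$ start at $1$ unless stated otherwise. For $Z\sim\mu$, write

$$m_\ell=\mathbb E\,\psi_\ell(Z),\qquad x_\ell=\mathbb E\|\psi_\ell(Z)-m_\ell\|^2=1-\|m_\ell\|^2,$$

so that $T(\mu)=\sum_\ell b_\ell x_\ell$ and $T(\sigma)=B_0$. Put $\tau=T(\mu)/B_0\in[0,1]$ and $D_L=n_1+\dots+n_L$. We have $n_1=d$ and

$$\frac{n_{\ell+1}}{n_\ell}=\frac{2\ell+d}{2\ell+d-2}\cdot\frac{\ell+d-2}{\ell+1}\ge1.\tag{11}$$

We use two standard facts about $C=\mathbb E[R\otimes R]$, where $R$ is a square-integrable random vector in a Hilbert space. The first is the optimality of PCA: if $R'$ takes values in a fixed subspace of dimension at most $n$, then

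$$\mathbb E\|R-R'\|^2\ge\operatorname{Tr}C-\Lambda_n(C).\tag{12}$$

For the second, let $\lambda_\ell$ be nonincreasing. Applying Cauchy-Schwarz to the ordered eigenvalues of $C$ and $C_\sigma$, and summing by parts, gives

$$S(\sigma)\,\|C\|_{HS}\ge\sum_{L\ge1}(\lambda_L-\lambda_{L+1})\Lambda_{D_L}(C),\tag{13}$$

with equality for $C=C_\sigma$.

### A.1 Raising the degree

**Lemma A.1.** *For each $\ell\ge1$ there are linear maps $J_w:\mathcal H_\ell\to\mathcal H_{\ell+1}$, depending linearly on $w\in\mathbb R^d$, such that*

$$\|J_w\|\le\|w\|,\qquad J_z\psi_\ell(z)=\psi_{\ell+1}(z),\qquad J_{Ow}\,O=O\,J_w$$

*for all unit vectors $z$ and orthogonal maps $O$.*

*Proof.* Let $M_wf$ be the projection onto $\mathcal H_{\ell+1}$ of $\xi\mapsto(w^\top\xi)f(\xi)$. This map is linear in $w$ and equivariant.

Fix a unit vector $z$. The space $\mathcal H_\ell$ is the orthogonal sum, over $0\le m\le\ell$, of the spaces of functions $\pi^{(m)}_{\ell-m}(z^\top\xi)\,h(\xi)$. Here $h$ is a homogeneous harmonic polynomial of degree $m$ in the coordinates orthogonal to $z$, and $\pi_j^{(m)}$ are the orthonormal polynomials for the weight $(1-t^2)^{m+(d-3)/2}$. For $d=2$, only $m=0,1$ occur.

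By the Gegenbauer three-term recurrence, $M_z$ maps the $m$th summand of $\mathcal H_\ell$ to the $m$th summand of $\mathcal H_{\ell+1}$ as $\alpha_m$ times an isometry, where $\alpha_m>0$ and

$$\alpha_m^2=\frac{(\ell+1-m)(\ell+m+d-2)}{(2\ell+d-2)(2\ell+d)}=\alpha_0^2-\frac{m(m+d-3)}{(2\ell+d-2)(2\ell+d)}\le\alpha_0^2.$$

The summand $m=0$ is spanned by $\psi_\ell(z)$, and $M_z\psi_\ell(z)=\alpha_0\psi_{\ell+1}(z)$. Take $J_w=M_w/\alpha_0$. ∎

### A.2 Majorization

**Theorem A.2.** *If (7) holds, then $\Lambda_n(C_\mu)\ge\tau\Lambda_n(C_\sigma)$ for every $\mu$ and every $n$. Consequently (4) holds.*

*Proof.* For $1\le j\le\ell$, the map $z\mapsto J_z^{\ell-j}m_j$ is an $\mathcal H_\ell$-valued polynomial of degree at most $\ell-j$, with norm at most one on the sphere. By Lemma A.1,

$$\mathbb E\big\|\psi_\ell(Z)-J_Z^{\ell-j}m_j\big\|^2=\mathbb E\big\|J_Z^{\ell-j}\big(\psi_j(Z)-m_j\big)\big\|^2\le x_j.$$

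Fix $L\ge1$. Define a polynomial $Q=(\sqrt{b_\ell}\,Q_\ell)_\ell$ of degree at most $L$ as follows. For $\ell\le L$, take $Q_\ell=\psi_\ell$. For $\ell>L$, take $Q_\ell(z)=J_z^{\ell-j}m_j$, where $j\in[\ell-L,\ell]$ minimizes $x_j$.

Expanding $Q$ in spherical harmonics shows that $Q(Z)-\mathbb EQ(Z)$ lies in a fixed subspace of dimension at most $D_L$. Centering does not increase the mean squared error, so (12) gives

$$T(\mu)-\Lambda_{D_L}(C_\mu)\le\sum_{\ell>L}b_\ell\min_{\ell-L\le j\le\ell}x_j.\tag{14}$$

We claim that the right side is at most $\tau B_L$. This is trivial if $B_L=0$. Otherwise, let $U$ have law $b_j/B_0$ on $j\ge1$, and let $V$ have law $b_\ell/B_L$ on $\ell>L$. For every $i\ge0$, condition (7) gives

$$\Pr(V-L>i)=\frac{B_{L+i}}{B_L}\ \le\ \frac{B_i}{B_0}=\Pr(U>i)\ \le\ \min\Big(1,\frac{B_i}{B_L}\Big)=\Pr(V>i).$$

Under the quantile coupling, therefore, $V-L\le U\le V$ almost surely. The right side of (14) is thus at most $B_L\,\mathbb E\,x_U=\tau B_L$, as claimed. Hence

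$$\Lambda_{D_L}(C_\mu)\ge\tau(B_0-B_L)=\tau\Lambda_{D_L}(C_\sigma).$$

The same holds at $D_0=0$. Between consecutive values of $D_L$, the function $n\mapsto\Lambda_n(C_\sigma)$ is affine and $n\mapsto\Lambda_n(C_\mu)$ is concave, so the inequality holds for every $n$.

Finally, (13) gives $S(\sigma)S(\mu)\ge\tau S(\sigma)^2$, which is (4). ∎

**Corollary A.3.** *Inequalities (4) and (8) hold for the linear kernel and every Gaussian kernel when $d\ge2$, and for every IMQ kernel when $d=3$.*

*Proof.* For the linear kernel, (7) is immediate.

Suppose next that all $b_\ell$ are positive and $b_{\ell+1}/b_\ell$ is nonincreasing for $\ell\ge1$. Then $B_i/b_{i+1}$ is nonincreasing, and so is $B_{i+1}/B_i=1-b_{i+1}/B_i$. This implies the second condition in (7).

For the Gaussian kernel, $\lambda_\ell$ is proportional to the modified Bessel function $I_{\ell+d/2-1}(\beta)$. For $\nu\ge0$ and $\beta>0$, it is known [12] that

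$$0<\frac{I_{\nu+2}(\beta)}{I_{\nu+1}(\beta)}\le\frac{I_{\nu+1}(\beta)}{I_\nu(\beta)}<1.$$

The ratio (11) is also nonincreasing: it equals one for $d=2$, and both factors are nonincreasing for $d\ge3$. Both conditions in (7) follow.

For the IMQ kernel with $d=3$, the Legendre generating function gives $b_\ell\propto r^\ell$, where $r\in(0,1)$ solves $r+1/r=2+c^2$. Again (7) holds. ∎

## B The sharp inequality for the IMQ kernel

Put

$$u_\ell=\frac{\ell+d-2}{2\ell+d-2},\qquad g_\ell=\frac{\sqrt{(d-1)\ell(\ell+d-2)}}{2\ell+d-2}\ge u_\ell.$$

We use the classical identities

$$tP_\ell=u_\ell P_{\ell+1}+(1-u_\ell)P_{\ell-1},\qquad(1-t^2)P_\ell'=\ell u_\ell(P_{\ell-1}-P_{\ell+1}).\tag{15}$$

Since $P_\ell'(1)=\ell(\ell+d-2)/(d-1)$, we have $g_\ell=\ell u_\ell/\sqrt{P_\ell'(1)}$. Also define

$$\bar\lambda=\frac{S(\sigma)^2}{B_0}=\frac{\sum_\ell b_\ell\lambda_\ell}{B_0},\qquad w_\ell=b_\ell(\lambda_1-\lambda_\ell),$$

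$$\Phi_\ell=\sum_{j\ge\ell}b_j(\bar\lambda-\lambda_j)=\frac1{B_0}\sum_{1\le i<\ell\le j}b_ib_j(\lambda_i-\lambda_j).\tag{16}$$

The last equality holds because the terms with $i,j\ge\ell$ cancel. Note that $\Phi_1=0$ and $\Phi_\ell\to0$.

### B.1 Coefficients of the kernel

**Lemma B.1.** *For every IMQ kernel with $d\ge28$:*

*(a) the sequences $(b_\ell)_{\ell\ge1}$ and $(\lambda_\ell)_{\ell\ge1}$ are positive and nonincreasing;*

*(b) $\sum_\ell(\ell-1)\lambda_\ell\le\lambda_1/4$;*

*(c) $0\le\Phi_\ell\le(1+g_\ell-u_\ell)\,w_\ell$ for all $\ell\ge2$.*

*Proof.* We first compare the coefficients with their limiting shape as $c\to0$. Write $k(t)\propto(\zeta-t)^{-1/2}$, where $\zeta=1+c^2/2>1$. For $\ell\ge0$ we have $\lambda_\ell=\int kP_\ell\,\omega$, where $\omega\propto(1-t^2)^{(d-3)/2}$ is a probability density. All derivatives of $k$ are positive, so Rodrigues' formula gives $\lambda_\ell>0$.

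We have $((\zeta-t)k)'=-k/2$ and $((1-t^2)\omega P_\ell')'=-\ell(\ell+d-2)\omega P_\ell$. For $\ell\ge1$, integration by parts and (15) give

$$\zeta\lambda_\ell-u_\ell\lambda_{\ell+1}-(1-u_\ell)\lambda_{\ell-1}=\int(\zeta-t)kP_\ell\,\omega=\frac{\lambda_{\ell+1}-\lambda_{\ell-1}}{2(2\ell+d-2)}.$$

Write $\lambda_\ell=\lambda_\ell^*\chi_\ell$, where $\lambda^*_\ell=\Gamma(\ell+\frac12)/\Gamma(\ell+d-\frac32)$. The recurrence becomes

$$\zeta\chi_\ell=\theta_\ell\chi_{\ell+1}+(1-\theta_\ell)\chi_{\ell-1},\qquad\theta_\ell=\frac{\ell+1/2}{2\ell+d-2},$$

and $0<\theta_\ell\le\theta_{\ell+1}\le\frac12$.

Since $k$ is smooth, $\lambda_\ell$ decays faster than any power, so $\chi_\ell\to0$. If $\chi_\ell\ge\chi_{\ell-1}$ for some $\ell$, the recurrence would make $\chi$ increase from then on. Hence $q_\ell=\chi_\ell/\chi_{\ell-1}$ lies in $(0,1)$. Using $q_{\ell+1}<1<1/q_\ell$, we get

$$\theta_{\ell+1}q_{\ell+2}+\frac{1-\theta_{\ell+1}}{q_{\ell+1}}=\zeta=\theta_\ell q_{\ell+1}+\frac{1-\theta_\ell}{q_\ell}\ge\theta_{\ell+1}q_{\ell+1}+\frac{1-\theta_{\ell+1}}{q_\ell}.$$

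If $q_{\ell+1}>q_\ell$, this gives $q_{\ell+2}-q_{\ell+1}\ge1/q_\ell-1/q_{\ell+1}\ge q_{\ell+1}-q_\ell$. Iterating would make $q$ unbounded. So $q$ is nonincreasing, and $\chi$ is decreasing and log-concave.

*(a)* Put $b_\ell^*=n_\ell\lambda_\ell^*$ and $\ell'=\ell+d-2$. By (11),

$$\frac{b^*_{\ell+1}}{b^*_\ell}=\frac{(2\ell+d)\,\ell'\,(\ell+\frac12)}{(2\ell+d-2)(\ell+1)(\ell'+\frac12)}.\tag{17}$$

The denominator exceeds the numerator by $(d-2)(d-3)/2$. Thus $b_\ell^*$ is nonincreasing, and so are $b_\ell=b_\ell^*\chi_\ell$ and $\lambda_\ell=b_\ell/n_\ell$.

*(b)* Since $\chi$ decreases,

$$(\ell+d-\tfrac32)\lambda_{\ell+1}\le(\ell+\tfrac12)\lambda_\ell.\tag{18}$$

Hence $\lambda_\ell/\lambda_{\ell+1}\ge1+26/(\ell+\frac12)\ge1+15/\ell\ge(1+1/\ell)^4$, so $\lambda_\ell\le\lambda_1\ell^{-4}$. Now use $\sum_{\ell\ge2}\ell^{-3}<\frac14$.

*(c)* Nonnegativity follows from (16) and (a). For the upper bound, rewrite (18) as

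$$(d-3)\lambda_i\le(i+d-\tfrac52)\lambda_i-(i+d-\tfrac32)\lambda_{i+1}.$$

Summing over $1\le i<\ell$ gives

$$\sum_{1\le i<\ell}\lambda_i\le\frac{d-3/2}{d-3}(\lambda_1-\lambda_\ell)\le1.06\,(\lambda_1-\lambda_\ell).$$

Monotonicity of $b^*$ and log-concavity of $\chi$ give $b_{i+\ell-1}\le b_i\chi_\ell/\chi_1$ for all $i\ge1$. Hence $B_{\ell-1}/B_0\le\chi_\ell/\chi_1$, and (16) yields

$$\Phi_\ell\le\frac{B_{\ell-1}}{B_0}\,b_1\sum_{1\le i<\ell}\lambda_i\le1.06\,\frac{b_1^*}{b_\ell^*}\,w_\ell.$$

It remains to show that $b_\ell^*(1+g_\ell-u_\ell)\ge1.06\,b_1^*$ for $\ell\ge2$. With $\nu_\ell=b^*_\ell/(2\ell+d-2)$, the left side equals $\ell\nu_\ell+\sqrt{(d-1)\,\ell\ell'\nu_\ell^2}$. By (17), the successive ratios of $\ell\nu_\ell$ and of $\ell\ell'\nu_\ell^2$ are, respectively,

$$\frac{\ell+\frac12}{\ell}\cdot\frac{\ell'}{\ell'+\frac12}\qquad\text{and}\qquad\frac{(\ell+\frac12)^2}{\ell(\ell+1)}\cdot\frac{\ell'(\ell'+1)}{(\ell'+\frac12)^2}.$$

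Both are at least one because $\ell'\ge\ell$, so it suffices to check $\ell=2$. For $d\ge28$ we have $\sqrt{d(d-1)}\ge d-0.51$, and therefore

$$\frac{b_2^*}{b_1^*}(1+g_2-u_2)=\frac{3(d-1)\big(2+\sqrt{2d(d-1)}\big)}{4d(d-\frac12)}\ge\frac{3\sqrt2}{4}\cdot\frac{(d-1)(d+0.9)}{d(d-\frac12)}\ge\frac{3\sqrt2}4>1.06.\qquad∎$$

### B.2 Regression after averaging around the mean

Let $\mu$ be a distribution that is not a point mass. Write $\mathbb EZ=se$, where $e$ is a unit vector and $0\le s<1$. Let $O$ be independent of $Z$ and Haar distributed on the group $K$ of orthogonal maps fixing $e$. Define

$$R_\ell=O\big(\psi_\ell(Z)-m_\ell\big),\qquad p_\ell=\mathbb E\,P_\ell(e^\top Z),\qquad\Delta_\ell=p_{\ell-1}^2-p_\ell^2.$$

Let $\hat R_\ell$ be the least-squares linear predictor of $R_\ell$ from $R_1$, and put $X_\ell=\mathbb E\|\hat R_\ell\|^2$.

**Lemma B.2.** *For $\ell\ge2$ and $0\le h\le g_\ell-u_\ell$,*

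$$X_\ell\ge(1+h)\Delta_\ell+h\Delta_{\ell+1}.$$

*Proof.* For $v\perp e$, the tangential derivative $\partial_v\psi_\ell(e)$ is orthogonal to $\psi_\ell(e)$ and has squared norm $P_\ell'(1)\|v\|^2$. Hence

$$G(\alpha e+v)=\alpha\,\psi_\ell(e)+\frac{u_\ell+h}{g_\ell}\cdot\frac{\partial_v\psi_\ell(e)}{\sqrt{P_\ell'(1)}}$$

defines a contraction $G:\mathbb R^d\to\mathcal H_\ell$ that commutes with $K$. Put $t=e^\top Z$. Using $\mathbb E(Z-se)=0$ and then (15),

$$\begin{aligned}\mathbb E\langle R_\ell,GR_1\rangle&=\mathbb E\langle\psi_\ell(Z),G(Z-se)\rangle\\&=\mathbb E\big[(t-s)P_\ell(t)\big]+\frac{u_\ell+h}{\ell u_\ell}\,\mathbb E\big[(1-t^2)P_\ell'(t)\big]\\&=\tilde p-sp_\ell,\end{aligned}$$

where $\tilde p=(1+h)p_{\ell-1}-hp_{\ell+1}$.

The left side is unchanged if $R_\ell$ is replaced by $\hat R_\ell$, and $\mathbb E\|R_1\|^2=1-s^2$. By Cauchy-Schwarz,

$$X_\ell\ge\frac{(\tilde p-sp_\ell)^2}{1-s^2}=\tilde p^2-p_\ell^2+\frac{(s\tilde p-p_\ell)^2}{1-s^2}\ge\tilde p^2-p_\ell^2.$$

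The claim now follows from $\tilde p^2=(1+h)p_{\ell-1}^2-hp_{\ell+1}^2+h(1+h)(p_{\ell-1}-p_{\ell+1})^2$. ∎

### B.3 Lower bound on HSIC(Z, Z)

**Theorem B.3.** *Inequality (4) holds for every IMQ kernel when $d\ge28$.*

*Proof.* Point masses give equality, so we may use the notation of Section B.2. Put $R=(\sqrt{b_\ell}R_\ell)_\ell$ and $\bar C=\mathbb E[R\otimes R]=\mathbb E[OC_\mu O^{-1}]$. Averaging over $K$ is an orthogonal projection, so

$$S(\mu)^2=\|\bar C\|_{HS}^2+\|C_\mu-\bar C\|_{HS}^2.\tag{19}$$

A superscript $\perp$ will denote a vector or tensor minus its $K$-average. The $K$-average of $m_\ell$ is $p_\ell\psi_\ell(e)$, so $x_\ell=1-p_\ell^2-\|m_\ell^\perp\|^2$. We bound both terms in (19) using

$$\rho=\sum_\ell b_\ell\lambda_\ell\|m_\ell^\perp\|^2.$$

*Step 1: summing the regression bounds.* Set $\kappa_1=0$, and $\kappa_\ell=\max(0,\Phi_\ell-w_\ell-\kappa_{\ell-1})$ for $\ell\ge2$. Lemma B.1(c) gives $\kappa_\ell\le(g_\ell-u_\ell)w_\ell$. Since $\Phi_\ell-\Phi_{\ell+1}=b_\ell(\bar\lambda-\lambda_\ell)\le w_\ell$, we also have $\kappa_\ell\le\Phi_{\ell+1}$ for all $\ell\ge1$. We claim that

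$$w_\ell X_\ell\ge(\Phi_\ell-\kappa_{\ell-1})\Delta_\ell+\kappa_\ell\Delta_{\ell+1}\qquad(\ell\ge2).$$

If $\kappa_\ell>0$, this is Lemma B.2 with $h=\kappa_\ell/w_\ell$. If $\kappa_\ell=0$, then $0\le\Phi_\ell-\kappa_{\ell-1}\le w_\ell$, and the claim follows from $X_\ell\ge\max(0,\Delta_\ell)$.

On summing over $\ell$, the terms containing $\kappa$ telescope. Since $\Phi_1=0$ and $\Phi_\ell,\kappa_\ell\to0$, summation by parts gives

$$\sum_{\ell\ge2}w_\ell X_\ell\ge\sum_{\ell\ge2}\Phi_\ell\Delta_\ell=\sum_\ell b_\ell(\lambda_\ell-\bar\lambda)p_\ell^2.\tag{20}$$

*Step 2: the averaged part.* Approximate $R$ by keeping $R_1,\dots,R_L$ and replacing each later $R_\ell$ with $\hat R_\ell$. The result is a linear function of $D_L$ scalar variables, so (12) gives

$$\Lambda_{D_L}(\bar C)\ge\sum_{\ell\le L}b_\ell x_\ell+\sum_{\ell>L}b_\ell X_\ell.$$

Inserting this in (13) and applying (20),

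$$S(\sigma)\|\bar C\|_{HS}\ge\sum_\ell b_\ell\lambda_\ell x_\ell+\sum_{\ell\ge2}w_\ell X_\ell\ge\bar\lambda\sum_\ell b_\ell(1-p_\ell^2)-\rho\ge\tau S(\sigma)^2-\rho.$$

As $0\le\tau\le1$, it follows that

$$\|\bar C\|_{HS}^2\ge2\tau S(\sigma)\|\bar C\|_{HS}-\tau^2S(\sigma)^2\ge\tau^2S(\sigma)^2-2\rho.\tag{21}$$

*Step 3: the remainder.* Let $\Gamma_\ell=\mathbb E[(Z-se)\otimes\psi_\ell(Z)]$. The $(1,\ell)$ block of $C_\mu$ is $\sqrt{b_1b_\ell}\,\Gamma_\ell$, so

$$\|C_\mu-\bar C\|_{HS}^2\ge b_1\sum_jb_j\|\Gamma_j^\perp\|_{HS}^2.$$

Define a linear map by $\mathcal J(w\otimes f)=J_wf$. By Lemma A.1 it is equivariant, and expanding in an orthonormal basis of $\mathbb R^d$ shows that $\|\mathcal J\|\le\sqrt d$.

Taking expectations in $\psi_{\ell+1}(Z)=J_Z\psi_\ell(Z)$ gives $m_{\ell+1}=sJ_em_\ell+\mathcal J\Gamma_\ell$. Both $J_e$ and $\mathcal J$ commute with $K$, so

$$\|m_{\ell+1}^\perp\|\le\|m_\ell^\perp\|+\sqrt d\,\|\Gamma_\ell^\perp\|_{HS}.$$

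Since $m_1^\perp=0$, we get $\|m_\ell^\perp\|^2\le d(\ell-1)\sum_{j<\ell}\|\Gamma_j^\perp\|_{HS}^2$. Lemma B.1(a,b) and $b_1=d\lambda_1$ now give

$$\rho\le d\sum_\ell(\ell-1)\lambda_\ell\sum_{j<\ell}b_j\|\Gamma_j^\perp\|_{HS}^2\le\frac14\|C_\mu-\bar C\|_{HS}^2.$$

Together with (19) and (21), this yields $S(\mu)^2\ge\tau^2S(\sigma)^2+2\rho$, which implies (4). ∎

## C Further properties of SSL-HSIC

### C.1 Finite datasets

**Theorem C.1.** *Assume (4) and the setting of Section 3.3. Then every minimizer satisfies (9).*

*Proof.* Map the images to independent points $z_1,\dots,z_N\sim\sigma$, with empirical law $\hat\mu$. Then $\mathcal A=0$ and $\mathbb E\,T(\hat\mu)=(1-1/N)B_0$.

We have $0\preceq C_{\hat\mu}\preceq\frac1N\sum_i\phi(z_i)\otimes\phi(z_i)$. Each term $\phi(z_i)\otimes\phi(z_i)$ has mean $C_\sigma$ and Hilbert-Schmidt norm $B_0$. Hence

$$\mathbb E\,S(\hat\mu)\le\sqrt{S(\sigma)^2+B_0^2/N}\le S(\sigma)+\frac{\gamma_*B_0}{2N}.$$

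Since $B_0\le1$, some realization has loss at most $\mathcal L_\sigma+(1+\gamma\gamma_*/2)/N$. Now apply (5) to a minimizer. ∎

### C.2 Arbitrary kernels

**Theorem C.2.** *For every kernel in Section 2.2,*

$$\mathcal L-\mathcal L_\sigma\ge\mathcal A+\big(1-\gamma/\sqrt d\big)\,\mathrm{MMD}^2(\mu,\sigma).$$

*Proof.* Let $\lambda_{\max}=\max_{\ell\ge1}\lambda_\ell$. Since $\mathrm{MMD}^2(\mu,\sigma)=\sum_\ell b_\ell(1-x_\ell)$,

$$S(\sigma)S(\mu)\ge\langle C_\sigma,C_\mu\rangle=\sum_\ell\lambda_\ell b_\ell x_\ell\ge S(\sigma)^2-\lambda_{\max}\mathrm{MMD}^2(\mu,\sigma).$$

Every $n_\ell$ is at least $d$, so $S(\sigma)\ge\sqrt d\,\lambda_{\max}$. Divide by $S(\sigma)$ and substitute in (3). ∎

### C.3 The high-dimensional limit

By (3), minimizing the population loss amounts to setting $\mathcal A=0$ and minimizing $\gamma S-T$ over $\mu$. This minimum exists by weak compactness and continuity.

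**Theorem C.3.** *Let $k(t)=\sum_{j\ge0}c_jt^j$ have radius of convergence greater than one, with $c_j\ge0$, $c_1>0$ and $k(1)=1$. Fix $\eta>0$, and let $\mu_d$ minimize $\eta\sqrt d\,S-T$ on $\mathbb S^{d-1}$. As $d\to\infty$, the minimum value tends to $\min_{[0,1]}F$, with $F$ as in (10). For independent $Z,Z'\sim\mu_d$, we have $\operatorname{Var}(Z^\top Z')\to0$, and every limit point of $a_d=\mathbb E\,Z^\top Z'$ minimizes $F$.*

*Proof.* The quantity $S(\mu)$ is the Hilbert-Schmidt norm of the centered kernel operator on $L^2(\mu)$. Thus, if $k(z,z')-f(z)^\top f(z')$ is positive definite for some $f:\mathbb S^{d-1}\to\mathbb R^d$, then

$$S(\mu)\ge\|\operatorname{Cov}f(Z)\|_{HS}\ge\operatorname{Tr}\operatorname{Cov}f(Z)/\sqrt d.\tag{22}$$

*Concentration.* Comparing $\mu_d$ with a point mass gives $S(\mu_d)\le1/(\eta\sqrt d)$. Taking $f(z)=\sqrt{c_1}\,z$ in (22) shows that $\Sigma=\operatorname{Cov}Z$ satisfies $\|\Sigma\|_{HS}\to0$.

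Write $\mathbb EZ=se$, so that $a_d=s^2$, and write $Z=te+v$ with $v\perp e$. Then $\operatorname{Var}t\to0$, and

$$\operatorname{Var}(Z^\top Z')=\|\Sigma\|_{HS}^2+2s^2e^\top\Sigma e\to0.$$

In particular, $T(\mu_d)=1-k(a_d)+o(1)$.

*Lower bound.* The kernel $k(tt'+v^\top v')-k'(tt')\,v^\top v'$ is positive definite, by the binomial theorem. So is the Schur complement $k'(tt')-k'(st)k'(st')/k'(s^2)$. Hence (22) applies to $f=k'(st)\,v/\sqrt{k'(a_d)}$.

This $f$ differs from $\sqrt{k'(a_d)}\,v$ by $o(1)$ in mean square. Also $\mathbb Ev=0$ and $\mathbb E\|v\|^2=1-a_d-o(1)$. Therefore $\sqrt d\,S(\mu_d)\ge(1-a_d)k'(a_d)-o(1)$, and the minimum value is at least $F(a_d)-o(1)$.

*Upper bound.* Fix $a\in[0,1]$, and let $\mu$ be uniform on $\{z\in\mathbb S^{d-1}:e^\top z=\sqrt a\}$. Then $Z^\top Z'=a+(1-a)\xi$, where $\mathbb E\xi=0$, $\mathbb E\xi^2=1/(d-1)$ and $\mathbb E\xi^4=O(d^{-2})$.

By symmetry $\mathbb E[k(Z,Z')\mid Z]$ is constant, so $S(\mu)^2=\operatorname{Var}k(Z,Z')$. Taylor expansion gives $\eta\sqrt d\,S(\mu)-T(\mu)\to F(a)$. Choosing $a$ to minimize $F$ and comparing with the lower bound proves the remaining claims. ∎
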